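\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\CK}{\mathcal{C}_{K^{+}}(X)}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\noindent\textbf{Proof. }}{\hfill$\square$\par\bigskip}
\begin{document}

\begin{center}
\textbf{PETTIS INTEGRABLE SELECTIONS OF\\
DUALLY CONE--BOUNDED MULTIFUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Let $K$ be a closed convex cone in a
separable Banach space $X$. We consider measurable multifunctions whose values
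are closed, convex, stable under the addition of $K$ and dually $K$-bounded,
defined on a probability space that is not a finite union of atoms. We prove
that all those which are Pettis integrable in this class of sets have Pettis
integrable selections if and only if every sequence that is absolutely summable
under each positive functional is majorized, term by term, by an
unconditionally convergent series. For a normal cone, this happens exactly when
$X$ contains no copy of $c_{0}$. The case $K=\{0\}$ answers in the negative the
question whether a Pettis integrable multifunction with closed bounded convex
values must have a Pettis integrable selection. If $K$ is normal and
$X^{\ast\ast}$ contains no copy of $c_{0}$, integrability under the positive
functionals already implies Pettis integrability. For the positive cone of a
Banach lattice, this condition on the bidual is also necessary.}

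\section{Introduction and preliminaries}

There are two standard ways to integrate a multifunction with closed convex
values in the weak sense. The Pettis integral is the set whose support function
is the integral of the support functions of the values. The Aumann--Pettis
integral is the set of integrals of the Pettis integrable selections. El Amri
and Hess \cite{EH} compared the two in separable Banach spaces and showed that
they agree, up to closure, once a single Pettis integrable selection is
available. For weakly compact values and integrals such a selection always
exists, even without separability, by a theorem of Cascales, Kadets and
Rodr\'{\i}guez \cite{CKR1} (see also \cite{CKR2}, \cite{Mus}, \cite{DPS}). For
closed bounded convex values, its existence is recorded as an open question by
Candeloro, Di Piazza, Musia{\l} and Sambucini \cite[Section 1]{CDMS}. For
general unbounded values it fails already in the plane (Example \ref{ex_plane}).

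Durea and Stamate \cite{DS} recently introduced an intermediate class of sets. A
set is dually $K$-bounded if each functional that is nonnegative on the cone $K$
is bounded from below on it. They extended the R{\aa}dstr\"{o}m cancellation law
and embedding to these sets, and they suggested in \cite[Section 5]{DS} that
Pettis integration might extend to them as well.

In this paper we develop this integral for measurable multifunctions in
separable Banach spaces, and we determine all the closed convex cones for which
Pettis integrability guarantees a Pettis integrable selection (Theorem
\ref{thm_main}). The answer is a majorization property of series. For a normal
cone it says that the space contains no copy of $c_{0}$. The dually
$\{0\}$-bounded sets are the bounded ones, so the question from \cite{CDMS} is
included. It has a negative answer in every Banach space containing $c_{0}$,
even for multifunctions taking countably many values, all of them polytopes.

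The two halves of the theorem meet different obstacles. If $K\neq\{0\}$, a
measurable selection need not be scalarly integrable, so the selection has to be
constructed. Moreover, dual $K$-boundedness gives no bound that is uniform over
the positive functionals of norm one (see \cite[Examples 2.3 and 2.7]{DS}). In
the opposite direction, the familiar $c_{0}$-valued function $f$ that is
scalarly but not Pettis integrable is of no use: the multifunction $\{f\}$ is
not Pettis integrable, while $\operatorname{conv}\{0,f\}$ has the selection $0$.
We use instead finite families of polytopes in which every subfamily has a
selection with small sum, although no selection serves all subfamilies at once.

The paper is organized as follows. The remainder of this section fixes the
notation and lists the classical tools. The second section characterizes Pettis
integrability by a one-sided uniform integrability condition and produces, for
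every cone, a selection that is integrable under the positive functionals. The
third section contains the main theorem. The fourth section has two subsections.
The first treats normal cones and bounded values. It also shows that a bounded
multifunction in $L^{1}$ which is only scalarly measurable may have no scalarly
measurable selection, which answers a second question from \cite{CDMS}. The
other subsection asks when Pettis integrability is automatic. For the positive
cone of a separable Banach lattice, this is so exactly when the bidual contains
no copy of $c_{0}$. The last section states what is left open.

\bigskip

Throughout, $X$ is a separable real Banach space and $K\subset X$ is a closed
convex cone, not necessarily pointed. We write $D_{X^{\ast}}$ for the closed
unit ball of $X^{\ast}$ and we put
\[
K^{+}=\{x^{\ast}\in X^{\ast}\mid x^{\ast}(k)\geq0,\ \forall k\in K\},\qquad
P=K^{+}\cap D_{X^{\ast}}.
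\]
The set $P$ is convex, and it is compact and metrizable in the weak$^{\ast}$
topology. The cone $K$ is normal if there is $c>0$ such that $\Vert x\Vert\leq
c\Vert y\Vert$ whenever $x\in K$ and $y-x\in K$. By Krein's theorem, a normal
cone satisfies $X^{\ast}=K^{+}-K^{+}$ (see \cite[Chapter 2]{AT}). The cone
$\{0\}$ and the positive cone of a Banach lattice are normal. For a real number
$t$ we write $t^{+}=\max\{t,0\}$ and $t^{-}=(-t)^{+}$.

For $\emptyset\neq A\subset X$ let $m_{A}(x^{\ast})=\inf x^{\ast}(A)$. This
function is positively homogeneous, superadditive and $w^{\ast}$-upper
semicontinuous, and $A$ is dually $K$-bounded when $m_{A}$ is finite on $K^{+}$.
As in \cite{DS}, $\CK$ is the family of nonempty closed convex dually
$K$-bounded sets $A$ with $A+K=A$. By separation,
\begin{equation}
A=\{x\in X\mid x^{\ast}(x)\geq m_{A}(x^{\ast}),\ \forall x^{\ast}\in
K^{+}\},\qquad\forall A\in\CK. \label{eq_sep}
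\end{equation}
For $K=\{0\}$ this family is $cb(X)$, the family of nonempty closed bounded
convex sets.

We fix a complete probability space $(\Omega,\Sigma,\mu)$ which is not a finite
union of atoms, for instance $[0,1]$ with the Lebesgue measure. We also fix a
partition $(\Omega_{n})_{n\geq1}$ of $\Omega$ into sets of positive measure. A
multifunction $F$ with nonempty closed values in $X$ is measurable if
$\{\omega\mid F(\omega)\cap U\neq\emptyset\}\in\Sigma$ for each open $U\subset
X$. A measurable function $f:\Omega\rightarrow X$ is Pettis integrable if
$x^{\ast}f\in L^{1}(\mu)$ for all $x^{\ast}\in X^{\ast}$ and, for each
$E\in\Sigma$, there is a vector $\int_{E}f\,d\mu\in X$ at which every $x^{\ast}$
takes the value $\int_{E}x^{\ast}f\,d\mu$. We use the following classical facts.

\begin{itemize}
\item[(F1)] $F$ is measurable if and only if there are measurable functions
$g_{i}$ such that $F(\omega)=\cl\{g_{i}(\omega)\mid i\geq1\}$ for all $\omega$
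(see \cite[Chapter III]{CV}).

\item[(F2)] The indefinite Pettis integral of a function is countably additive
in norm. If the sets $E_{n}\in\Sigma$ are disjoint and $\sum\mu(E_{n})v_{n}$
converges unconditionally, then $\sum v_{n}\one_{E_{n}}$ is Pettis integrable
(see \cite[Section II.3]{DU}).

\item[(F3)] A Banach space $Z$ contains no isomorphic copy of $c_{0}$ if and
only if every series $\sum z_{n}$ in $Z$ with $\sum|z^{\ast}(z_{n})|<\infty$ for
all $z^{\ast}\in Z^{\ast}$ converges unconditionally (Bessaga and
Pe{\l}czy\'{n}ski \cite{BP}).

\item[(F4)] If a bounded set $W\subset L^{1}(\mu)$ is not uniformly integrable,
there are $\delta>0$, functions $h_{n}\in W$ and disjoint sets $E_{n}\in\Sigma$
with $\int_{E_{n}}|h_{n}|\,d\mu>\delta$ for all $n$ (see \cite[Chapter
VII]{Die}).

\item[(F5)] Let $\lambda$ be a positive measure, $(h_{n})$ a bounded sequence in
$L^{1}(\lambda)$, $(E_{n})$ a sequence of disjoint measurable sets and
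$\varepsilon>0$. There is an infinite set $I$ of indices such that $\sum_{k\in
I\setminus\{n\}}\int_{E_{k}}|h_{n}|\,d\lambda<\varepsilon$ for all $n\in I$
(Rosenthal's lemma, see \cite[Section I.4]{DU}).
\end{itemize}

\section{Dually cone-integrable multifunctions}

Let $F:\Omega\rightarrow\CK$ be measurable. For $x^{\ast}\in K^{+}$ we denote by
$m_{F}(x^{\ast})$ the real function $\omega\mapsto m_{F(\omega)}(x^{\ast})$. It
is measurable by (F1).

\begin{df}
\label{df_int}A multifunction $F:\Omega\rightarrow\CK$ is dually $K$-integrable
if it is measurable and $m_{F}(x^{\ast})\in L^{1}(\mu)$ for all $x^{\ast}\in
K^{+}$. It is Pettis integrable if, in addition, for each $E\in\Sigma$ there is
$I_{F}(E)\in\CK$ such that
\begin{equation}
m_{I_{F}(E)}(x^{\ast})=\int_{E}m_{F}(x^{\ast})\,d\mu,\qquad\forall x^{\ast}\in
K^{+}. \label{eq_pettis}
\end{equation}
A sequence $(y_{n})\subset X$ is dually $K$-summable if
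$\sum|x^{\ast}(y_{n})|<\infty$ for all $x^{\ast}\in K^{+}$.
\end{df}

The set $I_{F}(E)$ is unique by (\ref{eq_sep}). If $\mu(E)>0$ and
$x^{\ast}\notin K^{+}$, both sides of (\ref{eq_pettis}) equal $-\infty$. So this
is the usual set-valued Pettis integral, with values and integrals in $\CK$,
except that a null set receives the neutral element $K$ of the monoid $\CK$ from
\cite{DS}. For $K=\{0\}$ it is the Pettis integral in $cb(X)$.

Each dually $K$-summable sequence $y=(y_{n})$ defines a dually $K$-integrable
multifunction by
\begin{equation}
F_{y}(\omega)=\mu(\Omega_{n})^{-1}y_{n}+K,\qquad\omega\in\Omega_{n}.
\label{eq_Fy}
\end{equation}

The following elementary example explains why all the values are required to be
dually bounded with respect to the same cone.

\begin{examp}
\label{ex_plane}For $t\in(0,1]$ let $F(t)=\{x\in\R^{2}\mid x_{1}\cos t+x_{2}\sin
t\geq1/t\}$. If $x^{\ast}\neq0$, then $m_{F(t)}(x^{\ast})=-\infty$ for all $t$
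with at most one exception. Hence
$\int_{E}m_{F(t)}(x^{\ast})\,dt=m_{\R^{2}}(x^{\ast})$ for every $x^{\ast}$ and
every $E$ of positive measure. However, each selection satisfies $\Vert
f(t)\Vert\geq1/t$, so none is integrable.
\end{examp}

The norms $\Vert m_{F}(p)\Vert_{1}$, $p\in P$, may be unbounded. For a constant
$F$ this occurs precisely when its value is not $K$-bounded (see
\cite[Proposition 2.2]{DS}). Boundedness is restored by translating $P$.

\begin{lm}
\label{lm_bound}Let $F$ be dually $K$-integrable. Then there is $u\in K^{+}$
such that $\{m_{F}(q)\mid q\in u+P\}$ is bounded in $L^{1}(\mu)$. Moreover, the
set
\[
W_{F}=\{m_{F}(p)^{+}\mid p\in P\}
\]
is bounded in $L^{1}(\mu)$.
\end{lm}

\begin{pf}
For $x^{\ast}\in K^{+}$ put $M(x^{\ast})=\int m_{F}(x^{\ast})\,d\mu$ and
$N(x^{\ast})=\int m_{F}(x^{\ast})^{-}d\mu$. By Fatou's lemma, the finite
function $N$ is lower semicontinuous on $K^{+}$ for the norm topology. By
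Baire's theorem it is bounded on $K^{+}\cap(v+rD_{X^{\ast}})$ for some $v\in
K^{+}$ and $r>0$. Set $u=r^{-1}v$ and $Q=u+P$. By homogeneity, $N\leq L$ on $Q$
for some constant $L\geq0$. Thus the concave function $M$ satisfies $M\geq-L$ on
$Q$.

Suppose that there are $q_{j}\in Q$ with $M(q_{j})\geq4^{j}$ for all $j\geq1$.
Since $Q$ is closed, bounded and convex, it contains $q=\sum2^{-j}q_{j}$, and
for each $j$ we can write $q=2^{-j}q_{j}+(1-2^{-j})q_{j}^{\prime}$ with
$q_{j}^{\prime}\in Q$. Concavity gives $M(q)\geq2^{j}-L$ for all $j$, which is
impossible. So $M$ is bounded on $Q$, and so is $\Vert
m_{F}(\cdot)\Vert_{1}=M+2N$.

Finally, superadditivity gives
\begin{equation}
m_{F}(p)^{+}\leq m_{F}(u+p)^{+}+|m_{F}(u)|,\qquad\forall p\in P,
\label{eq_shift}
\end{equation}
and the second assertion follows.
\end{pf}

\begin{rmk}
\label{rmk_seq}If $(y_{n})$ is dually $K$-summable, then $\sup_{p\in
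P}\sum|p(y_{n})|<\infty$. To see this, apply the lemma to $F_{y}$ and write
$p=(u+p)-u$.
\end{rmk}

Uniform integrability conditions on support functions are a standard tool in
this subject (see \cite{EH}, \cite{Mus}), and the sufficiency in the next
theorem follows the known pattern. The necessity is a one-sided form of the
Orlicz--Pettis theorem, and it depends on Lemma \ref{lm_bound}.

\begin{thm}
\label{thm_UI}A dually $K$-integrable multifunction $F$ is Pettis integrable if
and only if $W_{F}$ is uniformly integrable.
\end{thm}

\begin{pf}
Suppose that $F$ is Pettis integrable and $W_{F}$ is not uniformly integrable.
Take $u$ from Lemma \ref{lm_bound} and let $Q=u+P$. By (\ref{eq_shift}), the
bounded set $\{m_{F}(q)^{+}\mid q\in Q\}$ is not uniformly integrable. We apply
(F4) and keep only the part of each set on which the corresponding function is
positive. This gives $\delta>0$, functionals $q_{n}\in Q$ and disjoint sets
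$E_{n}$ with $\int_{E_{n}}m_{F}(q_{n})\,d\mu>\delta$. The sequence
$(m_{F}(q_{n}))$ is bounded in $L^{1}(\mu)$. By (F5) we may therefore assume,
after passing to a subsequence, that
\[
\sum_{k\neq n}\int_{E_{k}}|m_{F}(q_{n})|\,d\mu<\frac{\delta}{2},\qquad\forall n.
\]
Let $T_{j}=\bigcup_{k\geq j}E_{k}$. Then $m_{I_{F}(T_{j})}(q_{n})\geq\delta/2$
for all $n\geq j$. Let $q\in Q$ be a weak$^{\ast}$ cluster point of $(q_{n})$.
Since $m_{I_{F}(T_{j})}$ is $w^{\ast}$-upper semicontinuous,
\[
\int_{T_{j}}m_{F}(q)\,d\mu=m_{I_{F}(T_{j})}(q)\geq\frac{\delta}{2},\qquad\forall
j.
\]
This is a contradiction, because $m_{F}(q)$ is integrable and $(T_{j})$
decreases to the empty set.

Conversely, suppose that $W_{F}$ is uniformly integrable and fix $E\in\Sigma$.
Define $M(x^{\ast})=\int_{E}m_{F}(x^{\ast})\,d\mu$ on $K^{+}$ and $M=-\infty$
elsewhere. This function is positively homogeneous and superadditive, and
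$M(0)=0$. Let $r>0$ and let $(x_{n}^{\ast})\subset rP$ converge weakly$^{\ast}$
to $x^{\ast}$. Then $\limsup_{n}m_{F}(x_{n}^{\ast})\leq m_{F}(x^{\ast})$
pointwise. For $c>0$, Fatou's lemma applied to the functions
$c-\min\{m_{F}(x_{n}^{\ast}),c\}$ yields
\[
\limsup_{n}M(x_{n}^{\ast})\leq
M(x^{\ast})+\sup_{n}\int(m_{F}(x_{n}^{\ast})-c)^{+}d\mu.
\]
The last term tends to $0$ as $c\rightarrow\infty$. Since $rP$ is compact and
metrizable, each convex set $\{M\geq\alpha\}$, $\alpha\in\R$, meets each ball
$rD_{X^{\ast}}$ in a $w^{\ast}$-closed set. By the Krein--\v{S}mulian theorem,
$M$ is $w^{\ast}$-upper semicontinuous. A proper $w^{\ast}$-lower semicontinuous
sublinear function on $X^{\ast}$ is the support function of a nonempty closed
convex subset of $X$ (see \cite[Section 2.4]{CZ}). Hence $M=m_{A}$ for the
nonempty set
\[
A=\{x\in X\mid x^{\ast}(x)\geq M(x^{\ast}),\ \forall x^{\ast}\in K^{+}\}.
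\]
Clearly $A\in\CK$, so we can take $I_{F}(E)=A$.
\end{pf}

We turn to selections. Part (i) of the next lemma is a special case of the
interchange rule of Hiai and Umegaki \cite{HU}, and part (iii) is the
representation from \cite{EH}. We include the short proofs.

\begin{lm}
\label{lm_sel}Let $F$ be dually $K$-integrable and let $E\in\Sigma$. Denote by
$B_{F}(E)$ the set of integrals over $E$ of the Bochner integrable selections of
$F|_{E}$, and by $A_{F}(E)$ the set of integrals over $E$ of the Pettis
integrable selections of $F$.

(i) If $B_{F}(E)\neq\emptyset$, then
$m_{B_{F}(E)}(x^{\ast})=\int_{E}m_{F}(x^{\ast})\,d\mu$ for all $x^{\ast}\in
K^{+}$.

(ii) If $B_{F}(E)\neq\emptyset$, $\varepsilon>0$ and
$\int_{E}m_{F}(p)\,d\mu<\varepsilon$ for all $p\in P$, then there is $b\in
B_{F}(E)$ such that $p(b)<\varepsilon$ for all $p\in P$.

(iii) If $F$ has a Pettis integrable selection, then $F$ is Pettis integrable,
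and $I_{F}(E)=\cl A_{F}(E)$ whenever $\mu(E)>0$.
\end{lm}

\begin{pf}
(i) The inequality $\geq$ is clear. Let $g$ be a Bochner integrable selection of
$F|_{E}$ and take $(g_{i})$ from (F1). For $\omega\in E$, list $g(\omega)$ and
those $g_{i}(\omega)$ with $i\leq n$ and $\Vert g_{i}(\omega)\Vert\leq n$. Let
$f_{n}(\omega)$ be the first point at which $x^{\ast}$ attains its minimum on
this list. Then $f_{n}$ is a Bochner integrable selection of $F|_{E}$, and
$x^{\ast}f_{n}$ decreases to $m_{F}(x^{\ast})$ on $E$. Monotone convergence
gives the other inequality.

(ii) Suppose that the convex set $B_{F}(E)+K$ misses the open ball with center
$0$ and radius $\varepsilon$. Then there is a functional $p$ of norm one with
$p\geq\varepsilon$ on $B_{F}(E)+K$. Necessarily $p\in P$, and this contradicts
(i). So $\Vert b+k\Vert<\varepsilon$ for some $b\in B_{F}(E)$ and $k\in K$, and
$p(b)\leq p(b+k)<\varepsilon$ for all $p\in P$.

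(iii) Let $f$ be a Pettis integrable selection and let $\mu(E)>0$. The set
$A_{F}(E)$ is convex and stable under the addition of $K$, and
$m_{A_{F}(E)}(x^{\ast})\geq\int_{E}m_{F}(x^{\ast})\,d\mu$ on $K^{+}$. The
multifunction $F-f$ is dually $K$-integrable and has the selection $0$.
Moreover, $\int_{E}f\,d\mu+B_{F-f}(E)\subset A_{F}(E)$. By (i), the preceding
inequality is an equality. Thus $\cl A_{F}(E)$ belongs to $\CK$ and satisfies
(\ref{eq_pettis}). For a null set $E$ we take $I_{F}(E)=K$.
\end{pf}

The next result needs no assumption on $K$ beyond the standing ones.

\begin{pr}
\label{pr_scalar}Every Pettis integrable multifunction $F:\Omega\rightarrow\CK$
has a measurable selection $f$ such that $x^{\ast}f\in L^{1}(\mu)$ for all
$x^{\ast}\in K^{+}$.
\end{pr}

\begin{pf}
Let $g$ be a measurable selection. By Theorem \ref{thm_UI} there are numbers
$R_{1}<R_{2}<\ldots$, tending to infinity, such that
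\[
\int_{\{\Vert g\Vert>R_{n}\}}m_{F}(p)^{+}d\mu<2^{-n},\qquad\forall p\in P,\
\forall n\geq1.
\]
Put $E_{0}=\{\Vert g\Vert\leq R_{1}\}$ and $E_{n}=\{R_{n}<\Vert g\Vert\leq
R_{n+1}\}$ for $n\geq1$. Since $g$ is bounded on $E_{n}$, Lemma \ref{lm_sel}
(ii) gives, for each $n\geq1$, a Bochner integrable selection $f_{n}$ of
$F|_{E_{n}}$ with $\int_{E_{n}}pf_{n}\,d\mu<2^{-n}$ for all $p\in P$. Define
$f=g$ on $E_{0}$ and $f=f_{n}$ on $E_{n}$. For $p\in P$ the function
$pf-m_{F}(p)$ is nonnegative, so
\[
\int(pf-m_{F}(p))\,d\mu=\sum_{n\geq0}\int_{E_{n}}(pf-m_{F}(p))\,d\mu\leq
R_{1}+1+\Vert m_{F}(p)\Vert_{1}<\infty.
\]
Hence $pf\in L^{1}(\mu)$ for all $p\in P$, and the conclusion follows by
homogeneity.
\end{pf}

\section{The selection theorem for dually cone-bounded multifunctions}

In this section we identify the cones for which the selection in Proposition
\ref{pr_scalar} can always be chosen Pettis integrable. The relevant condition
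involves neither measures nor multifunctions.

\begin{df}
The cone $K$ has the majorization property if for every dually $K$-summable
sequence $(y_{n})$ there is an unconditionally convergent series $\sum x_{n}$ in
$X$ such that $x_{n}-y_{n}\in K$ for all $n$.
\end{df}

Its necessity rests on a finite dimensional construction. For $N\geq1$ let
$G=\{-1,1\}^{N}$, let $\mathbb{E}$ denote the average over $G$, and let
$r_{1},\ldots,r_{N}$ be the coordinate functions on $G$. Consider the polytopes
\[
V_{n}^{N}=\left\{\varphi\in\ell^{\infty}(G)\ \Big|\
\Vert\varphi\Vert_{\infty}\leq1,\ \mathbb{E}(\varphi
r_{n})\geq\frac{3}{4}\right\},\qquad n=1,\ldots,N.
\]

\begin{lm}
\label{lm_cube}(i) For every $S\subset\{1,\ldots,N\}$ there are $\varphi_{n}\in
V_{n}^{N}$, $n\in S$, such that $\Vert\sum_{n\in
S}\varphi_{n}\Vert_{\infty}\leq2\sqrt{N}$.

(ii) For every choice of $\varphi_{n}\in V_{n}^{N}$, $n=1,\ldots,N$, there is
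$\gamma\in G$ such that $\sum_{n=1}^{N}\varphi_{n}(\gamma)^{+}\geq N/4$.
\end{lm}

\begin{pf}
(i) Let $s=\sum_{n\in S}r_{n}$. Since $\mathbb{E}s^{2}\leq N$, Chebyshev's
inequality shows that the set $H=\{|s|\leq2\sqrt{N}\}$ satisfies
$\mathbb{E}\one_{H}\geq3/4$. Then $\varphi_{n}=r_{n}\one_{H}$ belongs to
$V_{n}^{N}$, and $\sum_{n\in S}\varphi_{n}=s\one_{H}$.

(ii) We have $\varphi_{n}r_{n}\leq\varphi_{n}^{+}+\one_{\{r_{n}=-1\}}$, whence
$\mathbb{E}\varphi_{n}^{+}\geq3/4-1/2=1/4$. So the average of
$\sum_{n}\varphi_{n}^{+}$ over $G$ is at least $N/4$.
\end{pf}

\begin{pr}
\label{pr_counter}Suppose that there are a dually $K$-summable sequence
$(e_{i})$ and functionals $p_{i}\in P$ with $\inf_{i}p_{i}(e_{i})>0$. Then there
is a Pettis integrable $F:\Omega\rightarrow\CK$ with the following properties:

(i) $F$ takes countably many values, each of them the sum of a polytope and $K$;

(ii) no countably additive measure $\nu:\Sigma\rightarrow X$ satisfies
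$\nu(E)\in I_{F}(E)$ for all $E\in\Sigma$.
\end{pr}

\begin{pf}
Dividing $e_{i}$ by $p_{i}(e_{i})$, we may assume that $p_{i}(e_{i})=1$. By
Remark \ref{rmk_seq},
\[
c=\sup_{p\in P}\sum_{i}|p(e_{i})|<\infty.
\]
By (F5) for the counting measure, we may also assume, after passing to a
subsequence, that $\sum_{k\neq i}|p_{i}(e_{k})|\leq1/8$ for all $i$.

For $j\geq1$ let $N_{j}=4^{j}$ and $G_{j}=\{-1,1\}^{N_{j}}$. We relabel the
pairs $(e_{i},p_{i})$ as $(e_{\gamma},p_{\gamma})$, where $\gamma$ runs through
the disjoint union of the sets $G_{j}$. Define
$J_{j}:\ell^{\infty}(G_{j})\rightarrow X$ by $J_{j}\varphi=\sum_{\gamma\in
G_{j}}\varphi(\gamma)e_{\gamma}$. For every $\varphi\in\ell^{\infty}(G_{j})$ we
have
\begin{align}
|p(J_{j}\varphi)| & \leq\Vert\varphi\Vert_{\infty}\sum_{\gamma\in
G_{j}}|p(e_{\gamma})|,\qquad\forall p\in P,\label{eq_upper}\\
|p_{\gamma}(J_{j}\varphi)-\varphi(\gamma)| &
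\leq\frac{1}{8}\Vert\varphi\Vert_{\infty},\qquad\forall\gamma\in G_{j}.
\label{eq_lower}
\end{align}
We also relabel the fixed partition of $\Omega$ as $(\Omega_{j,n})$, with
$j\geq1$ and $1\leq n\leq N_{j}$, and we put
\[
A_{j,n}=N_{j}^{-1}J_{j}\bigl(V_{n}^{N_{j}}\bigr),\qquad
F(\omega)=\mu(\Omega_{j,n})^{-1}A_{j,n}+K\quad\text{for }\omega\in\Omega_{j,n}.
\]
Each $A_{j,n}$ is a polytope. So $F$ is a measurable multifunction with values
in $\CK$, and (i) holds.

We show that $F$ is Pettis integrable. Let $p\in P$. By (\ref{eq_upper}),
\[
\Vert
m_{F}(p)\Vert_{1}=\sum_{j}\sum_{n=1}^{N_{j}}|m_{A_{j,n}}(p)|\leq\sum_{j}\sum_{\gamma\in
G_{j}}|p(e_{\gamma})|\leq c,
\]
so $F$ is dually $K$-integrable. Fix $j$, and let
$U_{j}=\bigcup_{n}\Omega_{j,n}$ and $S=\{n\mid m_{A_{j,n}}(p)>0\}$. With the
functions $\varphi_{n}$ that Lemma \ref{lm_cube} (i) provides for this $S$, we
get
\[
\int_{U_{j}}m_{F}(p)^{+}d\mu=\sum_{n\in S}m_{A_{j,n}}(p)\leq
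N_{j}^{-1}p\Bigl(J_{j}\sum_{n\in
S}\varphi_{n}\Bigr)\leq\frac{2c}{\sqrt{N_{j}}}=2^{1-j}c.
\]
This bound is summable in $j$ and does not depend on $p$. Moreover, the
functions in $W_{F}$ are uniformly bounded on each $U_{j}$. Hence $W_{F}$ is
uniformly integrable, and $F$ is Pettis integrable by Theorem \ref{thm_UI}.

Suppose now that a countably additive measure $\nu$ satisfies $\nu(E)\in
I_{F}(E)$ for all $E$. Since $I_{F}(\Omega_{j,n})=A_{j,n}+K$, we can write
\[
\nu(\Omega_{j,n})=N_{j}^{-1}J_{j}\varphi_{j,n}+k_{j,n},\qquad\varphi_{j,n}\in
V_{n}^{N_{j}},\quad k_{j,n}\in K.
\]
For a given $j$, take $\gamma\in G_{j}$ from Lemma \ref{lm_cube} (ii). Let
$S_{j}=\{n\mid\varphi_{j,n}(\gamma)>0\}$ and $E_{j}=\bigcup_{n\in
S_{j}}\Omega_{j,n}$. Using $p_{\gamma}(k_{j,n})\geq0$ and (\ref{eq_lower}), we
obtain
\[
\Vert\nu(E_{j})\Vert\geq p_{\gamma}(\nu(E_{j}))\geq N_{j}^{-1}\sum_{n\in
S_{j}}\Bigl(\varphi_{j,n}(\gamma)-\frac{1}{8}\Bigr)\geq\frac{1}{4}-\frac{1}{8}=\frac{1}{8}.
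\]
The sets $E_{j}$ are disjoint, so this contradicts the countable additivity of
$\nu$.
\end{pf}

We can now prove the main result. Recall that $X$ is separable and that
measurability is part of Definition \ref{df_int}.

\begin{thm}
\label{thm_main}For every closed convex cone $K\subset X$ the following
assertions are equivalent:

(i) $K$ has the majorization property;

(ii) every Pettis integrable $F:\Omega\rightarrow\CK$ has a Pettis integrable
selection;

(iii) for every Pettis integrable $F:\Omega\rightarrow\CK$ and every
$E\in\Sigma$ with $\mu(E)>0$,
\[
I_{F}(E)=\cl\left\{\int_{E}f\,d\mu\ \Big|\ f\text{ is a Pettis integrable
selection of }F\right\};
\]

(iv) for every Pettis integrable $F:\Omega\rightarrow\CK$ there is a countably
additive measure $\nu:\Sigma\rightarrow X$ with $\nu(E)\in I_{F}(E)$ for all
$E\in\Sigma$.
\end{thm}

\begin{pf}
(i)$\Rightarrow$(ii). Let $f$ be the selection given by Proposition
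\ref{pr_scalar}. By separability there are a countable measurable partition
$(E_{n})$ of $\Omega$ and vectors $v_{n}$ such that $\Vert f-v_{n}\Vert\leq1$ on
$E_{n}$. The sequence $y_{n}=\mu(E_{n})v_{n}$ is dually $K$-summable, because
$\sum|x^{\ast}(y_{n})|\leq\Vert x^{\ast}f\Vert_{1}+\Vert x^{\ast}\Vert$ for
$x^{\ast}\in K^{+}$. Choose $k_{n}\in K$ such that $\sum(y_{n}+k_{n})$ converges
unconditionally, and set
\[
h=f+\sum_{\mu(E_{n})>0}\mu(E_{n})^{-1}k_{n}\one_{E_{n}}.
\]
This is a selection of $F$, since the values of $F$ are stable under the
addition of $K$. Almost everywhere,
\[
h=\Bigl(f-\sum_{n}v_{n}\one_{E_{n}}\Bigr)+\sum_{\mu(E_{n})>0}\mu(E_{n})^{-1}(y_{n}+k_{n})\one_{E_{n}}.
\]
The first term is bounded and measurable, and the second is Pettis integrable by
(F2). So $h$ is Pettis integrable.

(ii)$\Rightarrow$(iii). This is Lemma \ref{lm_sel} (iii).

(iii)$\Rightarrow$(iv). Since $I_{F}(\Omega)\neq\emptyset$, there is a Pettis
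integrable selection $f$. The measure $\nu(E)=\int_{E}f\,d\mu$ is countably
additive by (F2), and $\nu(E)\in I_{F}(E)$ by (\ref{eq_sep}) and
(\ref{eq_pettis}).

(iv)$\Rightarrow$(i). Let $y=(y_{n})$ be dually $K$-summable. We claim that
\begin{equation}
\lim_{j\rightarrow\infty}\ \sup_{p\in P}\sum_{n\geq j}p(y_{n})^{+}=0.
\label{eq_tail}
\end{equation}
Otherwise there are $\delta>0$, disjoint finite sets $S_{i}$ of indices and
functionals $p_{i}\in P$ such that the vectors $e_{i}=\sum_{n\in S_{i}}y_{n}$
satisfy $p_{i}(e_{i})\geq\delta$. The sequence $(e_{i})$ is dually $K$-summable,
so Proposition \ref{pr_counter} contradicts (iv). This proves the claim.

Consider $F_{y}$ from (\ref{eq_Fy}). The functions in $W_{F_{y}}$ are uniformly
bounded on each $\Omega_{n}$, so (\ref{eq_tail}) shows that $W_{F_{y}}$ is
uniformly integrable. By Theorem \ref{thm_UI}, $F_{y}$ is Pettis integrable, and
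clearly $I_{F_{y}}(\Omega_{n})=y_{n}+K$. Take $\nu$ as in (iv) and put
$x_{n}=\nu(\Omega_{n})$. Then $x_{n}-y_{n}\in K$, and $\sum x_{n}$ converges
unconditionally because $\nu$ is countably additive.
\end{pf}

\section{Applications}

We first make Theorem \ref{thm_main} explicit for the most common cones. Then we
study when the hypothesis of Pettis integrability can be omitted.

\subsection{Application to normal cones and to bounded values}

\begin{thm}
\label{thm_normal}Suppose that $K$ is normal. Every Pettis integrable
$F:\Omega\rightarrow\CK$ has a Pettis integrable selection if and only if $X$
contains no isomorphic copy of $c_{0}$.
\end{thm}

\begin{pf}
We apply Theorem \ref{thm_main}. Suppose that $X$ contains no copy of $c_{0}$.
Since $X^{\ast}=K^{+}-K^{+}$, (F3) shows that $\sum y_{n}$ converges
unconditionally for every dually $K$-summable sequence. So we can take
$x_{n}=y_{n}$.

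Suppose now that $K$ has the majorization property and that $(y_{n})\subset X$
is equivalent to the unit vector basis of $c_{0}$. Both $(y_{n})$ and $(-y_{n})$
are dually $K$-summable. Hence there are norm null sequences $(x_{n})$ and
$(z_{n})$ with $x_{n}-y_{n}\in K$ and $z_{n}+y_{n}\in K$. Normality gives $\Vert
z_{n}+y_{n}\Vert\leq c\Vert z_{n}+x_{n}\Vert\rightarrow0$. Thus
$y_{n}\rightarrow0$, a contradiction.
\end{pf}

For $K=\{0\}$ the positive half of this theorem is classical, since every
measurable selection is then scalarly integrable (see \cite[Section II.3]{DU}).
The other half settles the question from \cite[Section 1]{CDMS}, and it does not
require separability.

\begin{cor}
\label{cor_cb}Let $Z$ be any Banach space containing an isomorphic copy of
$c_{0}$. There is a measurable multifunction $F:[0,1]\rightarrow cb(Z)$, taking
countably many values, all of them polytopes, which is Pettis integrable in
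$cb(Z)$ and has no Pettis integrable selection. Moreover, its indefinite
integral has no countably additive selection.
\end{cor}

\begin{pf}
Let $X\subset Z$ be the closed span of a normalized sequence $(e_{i})$
equivalent to the unit vector basis of $c_{0}$. Apply Proposition
\ref{pr_counter} in $X$, with $K=\{0\}$ and with $p_{i}$ a norming functional of
$e_{i}$. The identity (\ref{eq_pettis}) passes to $Z^{\ast}$ by restriction. By
separation and (F2), the indefinite integral of a Pettis integrable selection
would be a countably additive selection of $I_{F}$, and there is none.
\end{pf}

In \cite{Mus} and \cite{CDMS}, multifunctions with values in $cb(X)$ are only
assumed to be scalarly measurable, that is, each $m_{F}(x^{\ast})$ is
measurable. Corollary \ref{cor_cb} holds a fortiori in that setting. If
$X^{\ast}$ is separable, the two notions of measurability agree. Indeed,
$d(x,F(\omega))$ is then the supremum of $m_{F(\omega)}(x^{\ast})-x^{\ast}(x)$
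over a countable norm dense subset of $D_{X^{\ast}}$. In general, however,
scalar measurability is not enough for Theorem \ref{thm_normal}, as we show next
in the space $L^{1}$, which contains no copy of $c_{0}$. The example also
answers the question, raised after Proposition 3.4 of \cite{CDMS}, whether every
scalarly measurable multifunction with values in $cb(X)$ has a scalarly
measurable selection.

\begin{examp}
\label{ex_L1}Let $\mathbb{T}=\R/\mathbb{Z}$ carry the Lebesgue measure
$\lambda$, and take $\Omega=\mathbb{T}$, $X=L^{1}(\mathbb{T})$, $K=\{0\}$. For a
Borel set $R$ of positive measure, let $\Pi(R)\in cb(X)$ be the set of
probability densities vanishing almost everywhere outside $R$. For $\phi\in
L^{\infty}(\mathbb{T})$, the number $m_{\Pi(R)}(\phi)$ is the essential infimum
of $\phi$ on $R$. Fix a Borel set $S$ such that both $S$ and
$S^{c}=\mathbb{T}\setminus S$ meet each nonempty open arc in positive measure.
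Fix also a set $H\subset\mathbb{T}$ which is not Lebesgue measurable, and define
\[
F(t)=\Pi(S+t)\ \text{ if }t\in H,\qquad F(t)=\Pi(S^{c}+t)\ \text{ if }t\notin H.
\]

Let $R\in\{S,S^{c}\}$ and let $B$ be a set of positive measure. We claim that
the closed set $N=\{t\mid\lambda(B\cap(R+t))=0\}$ is null. The function
$w(r)=\int_{N}\one_{B}(r+t)\,dt$ is continuous and nonnegative, and Fubini's
theorem gives $\int_{R}w\,d\lambda=0$. By the choice of $S$, this forces $w=0$.
Since $\int_{\mathbb{T}}w\,d\lambda=\lambda(B)\lambda(N)$, the claim follows.

Given $\phi\in L^{\infty}(\mathbb{T})$, apply the claim to the sets
$B=\{\phi<\operatorname{ess\,inf}\phi+1/k\}$, $k\geq1$. It shows that
$m_{F(t)}(\phi)=\operatorname{ess\,inf}\phi$ for almost all $t$. So $F$ is
scalarly measurable, and (\ref{eq_pettis}) holds with
$I_{F}(E)=\lambda(E)\Pi(\mathbb{T})$.

Suppose that $f$ is a scalarly measurable selection of $F$. Since $X$ is
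separable, $f$ is measurable. The map $(t,x)\mapsto\int_{S+t}x\,d\lambda$ is
continuous on $\mathbb{T}\times X$, so $t\mapsto\int_{S+t}f(t)\,d\lambda$ is
measurable. But this function is $\one_{H}$, a contradiction.
\end{examp}

Without normality, the absence of $c_{0}$ no longer suffices, even in a Hilbert
space.

\begin{cor}
\label{cor_dim}If $X$ is finite dimensional, the assertions of Theorem
\ref{thm_main} hold for every closed convex cone. If $X$ is infinite
dimensional, they fail for some pointed closed convex cone with nonempty
interior.
\end{cor}

\begin{pf}
Let $X$ be finite dimensional and let $\pi$ be a linear projection with kernel
$K\cap-K$. The span of $K^{+}$ is the annihilator of $K\cap-K$, so it contains
$x^{\ast}\circ\pi$ for all $x^{\ast}\in X^{\ast}$. If $(y_{n})$ is dually
$K$-summable, it follows that $\sum\Vert\pi y_{n}\Vert<\infty$, and we take
$x_{n}=\pi y_{n}$.

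Let $X$ be infinite dimensional and write $X=\R\oplus Z$. There is a
biorthogonal sequence $(z_{n},z_{n}^{\ast})$ in $Z\times Z^{\ast}$ whose
functionals separate the points of $Z$ (see \cite[Section 1.f]{LT}), and we may
assume that $\Vert z_{n}^{\ast}\Vert=1$. The closed convex cone
\[
K=\{(t,z)\mid|z_{n}^{\ast}(z)|\leq t,\ \forall n\}
\]
is pointed and has $(1,0)$ as an interior point. It contains $(1,\sum_{n\leq
N}\pm z_{n})$ for every $N$ and all signs. Hence $y_{n}=(0,z_{n})$ satisfies
$\sum|x^{\ast}(y_{n})|\leq x^{\ast}(1,0)$ for $x^{\ast}\in K^{+}$. If
$(t_{n},w_{n})-y_{n}\in K$, then $|z_{n}^{\ast}(w_{n})-1|\leq t_{n}$, so
$t_{n}+\Vert w_{n}\Vert\geq1$. Thus the majorization property fails.
\end{pf}

On the other hand, normality is not necessary, even among pointed cones.

\begin{examp}
\label{ex_Groth}Let $T:\ell^{1}\rightarrow\ell^{2}$ be a quotient map, and let
$\Delta:\ell^{2}\rightarrow\ell^{2}$ be given on the unit vectors by $\Delta
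e_{n}=n^{-1}e_{n}$. Put
\[
X=\{(t,a,h)\in\R\oplus\ell^{1}\oplus\ell^{2}\mid Ta=\Delta h\},\qquad
K=\{(t,a,h)\in X\mid\Vert a\Vert_{1}\leq t\}.
\]
The cone $K$ is pointed because $\Delta$ is injective. Choose $w_{n}\in\ell^{1}$
with $Tw_{n}=e_{n}$ and $\Vert w_{n}\Vert_{1}\leq2$. The unbounded sequence
$v_{n}=(2,w_{n},ne_{n})$ satisfies $v_{n}\in K$ and $(4,0,0)-v_{n}\in K$, so $K$
is not normal.

Let $y_{n}=(t_{n},a_{n},h_{n})$ be dually $K$-summable. The functionals
$(t,a,h)\mapsto t+\phi(a)$, with $\phi$ in the unit ball of $\ell^{\infty}$,
belong to $K^{+}$. Hence $\sum|t_{n}|<\infty$ and, by (F3), $\sum a_{n}$
converges unconditionally. By Grothendieck's theorem, every bounded operator
from $\ell^{1}$ to $\ell^{2}$ is absolutely summing (see \cite[Section
2.b]{LT}), so $\sum\Vert Ta_{n}\Vert<\infty$. We can therefore choose
$b_{n}\in\ell^{1}$ with $Tb_{n}=Ta_{n}$ and $\sum\Vert b_{n}\Vert_{1}<\infty$.
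The vectors $x_{n}=(t_{n}+\Vert b_{n}\Vert_{1},a_{n}-b_{n},0)\in X$ satisfy
$x_{n}-y_{n}\in K$, and $\sum x_{n}$ converges unconditionally. So $K$ has the
majorization property.
\end{examp}

\subsection{Automatic Pettis integrability}

By a theorem of Dimitrov and Diestel (see \cite[Section II.3]{DU}), a scalarly
integrable function with values in $X$ is Pettis integrable as soon as $X$
contains no copy of $c_{0}$. In the conic counterpart of this result, the bidual
takes the place of the space.

\begin{thm}
\label{thm_bidual}(i) If $K$ is normal and $X^{\ast\ast}$ contains no isomorphic
copy of $c_{0}$, then every dually $K$-integrable multifunction is Pettis
integrable and has a Pettis integrable selection.

(ii) Let $X$ be a separable Banach lattice and let $K$ be its positive cone.
Every dually $K$-integrable multifunction is Pettis integrable if and only if
$X^{\ast\ast}$ contains no isomorphic copy of $c_{0}$.
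\end{thm}

\begin{pf}
(i) Let $F$ be dually $K$-integrable. By Theorems \ref{thm_UI} and
\ref{thm_normal}, it suffices to show that $W_{F}$ is uniformly integrable.
Suppose that it is not. By Lemma \ref{lm_bound}, there is $L>0$ with $\int
m_{F}(p)^{+}d\mu<L$ for all $p\in P$. As before, (F4) gives $\delta>0$,
functionals $p_{n}\in P$ and disjoint sets $E_{n}$ with
$\int_{E_{n}}m_{F}(p_{n})\,d\mu>\delta$. Shrinking $E_{n}$ slightly, we may
assume that a fixed measurable selection of $F$ is bounded on each $E_{n}$.

For each $N$ we apply Lemma \ref{lm_sel} (ii) to $E_{1}\cup\ldots\cup E_{N}$,
with $\varepsilon=L$. Let $x_{n}^{N}$, $n\leq N$, be the integral over $E_{n}$
of the resulting selection. For all $p\in P$,
\[
\sum_{n\leq N}p(x_{n}^{N})<L\qquad\text{and}\qquad
p(x_{n}^{N})\geq\int_{E_{n}}m_{F}(p)\,d\mu.
\]
Consequently $p_{n}(x_{n}^{N})>\delta$, and
\[
\sum_{n\leq N}|p(x_{n}^{N})|=\sum_{n\leq N}p(x_{n}^{N})+2\sum_{n\leq
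N}p(x_{n}^{N})^{-}\leq L+2\Vert m_{F}(p)\Vert_{1}.
\]
Since $P$ spans $X^{\ast}$, the uniform boundedness principle gives a constant
$R$ such that $\Vert\sum_{n\leq N}t_{n}x_{n}^{N}\Vert\leq R$ for all $N$ and all
$t_{n}\in[-1,1]$. Let $z_{n}\in X^{\ast\ast}$ be the weak$^{\ast}$ limit of
$(x_{n}^{N})_{N\geq n}$ along a fixed free ultrafilter. Then $\Vert\sum
t_{n}z_{n}\Vert\leq R$ for every finite sum with $t_{n}\in[-1,1]$, while $\Vert
z_{n}\Vert\geq z_{n}(p_{n})\geq\delta$. By (F3), $X^{\ast\ast}$ contains a copy
of $c_{0}$, contrary to the assumption.

(ii) One implication follows from (i). Suppose that $X^{\ast\ast}$ contains a
copy of $c_{0}$. A Banach lattice which contains a copy of $c_{0}$ also contains
a lattice copy of it (see \cite[Theorem 4.60]{AB}). So there are positive
elements $z_{n}\in X^{\ast\ast}$ with $\inf_{n}\Vert z_{n}\Vert>0$ and $\sum
z_{n}(x^{\ast})<\infty$ for all $x^{\ast}\in K^{+}$. The norm of $z_{n}$ is its
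supremum on $P$. After multiplying $(z_{n})$ by a bounded sequence of positive
scalars, we may therefore assume that $z_{n}(p_{n})=1$ for some $p_{n}\in P$.
The sets
\[
A_{n}=\{x\in K\mid p_{n}(x)\geq1\}
\]
are nonempty, because $X=K-K$, and they belong to $\CK$. Let $x^{\ast}\in K^{+}$
and $t=m_{A_{n}}(x^{\ast})\geq0$. By homogeneity, $x^{\ast}-tp_{n}\in K^{+}$.
Applying $z_{n}$, we get
\[
0\leq m_{A_{n}}(x^{\ast})\leq z_{n}(x^{\ast}).
\]
Hence the multifunction $F$ equal to $\mu(\Omega_{n})^{-1}A_{n}$ on $\Omega_{n}$
is dually $K$-integrable. However, $\int_{\Omega_{n}}m_{F}(p_{n})\,d\mu\geq1$
for all $n$, while $\mu(\Omega_{n})\rightarrow0$. By Theorem \ref{thm_UI}, $F$
is not Pettis integrable.
\end{pf}

Part (i) applies, for instance, to every normal cone in a separable reflexive
space. The last example shows that the conditions in Theorems \ref{thm_normal}
and \ref{thm_bidual} are different.

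\begin{examp}
Let $X$ be the $\ell^{1}$-sum of the spaces $(\R^{k},\Vert\cdot\Vert_{\infty})$,
$k\geq1$, with its positive cone $K$ and its unit vectors $e_{k,n}$, $n\leq k$.
This lattice is a separable dual space, so it contains no copy of $c_{0}$ (see
\cite{BP}). Let $z_{n}\in X^{\ast\ast}$ be the weak$^{\ast}$ limit of
$(e_{k,n})_{k\geq n}$ along a fixed free ultrafilter. Then $\Vert\sum
t_{n}z_{n}\Vert\leq\max|t_{n}|$ for all finite sums, and $z_{n}$ takes the value
$1$ at the norm one functional $x\mapsto\sum_{k\geq n}x_{k,n}$. By (F3),
$X^{\ast\ast}$ contains a copy of $c_{0}$. Thus every Pettis integrable
$F:\Omega\rightarrow\CK$ has a Pettis integrable selection, although some dually
$K$-integrable multifunction is not Pettis integrable.
\end{examp}

\section{Concluding remarks}

For measurable multifunctions with values in $\CK$, where $X$ is separable, the
agreement of the Pettis and Aumann--Pettis integrals is decided by the
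majorization property of $K$. For normal cones, and in particular for bounded
values, the only obstruction is a copy of $c_{0}$ in $X$.

Three questions are not settled here. Example \ref{ex_Groth} lives in a
nonreflexive space, and we do not know whether a pointed cone with the
majorization property in a Hilbert space must be normal. Theorem
\ref{thm_bidual} gives an exact condition for Banach lattices, but only a
sufficient one for other normal cones. Finally, in view of Example \ref{ex_L1},
it remains to describe the separable spaces in which every scalarly measurable
multifunction with values in $cb(X)$ has a measurable selection.

\end{document}
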